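\documentclass[aps,prx,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,physics}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\IO}{\mathrm{IO}}
\newcommand{\MIO}{\mathrm{MIO}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\cn}[1]{\lVert#1\rVert_{\mathrm c}}
\newcommand{\on}[1]{\lVert#1\rVert_\infty}
\newcommand{\tn}[2]{\lVert#1\rVert_{[#2]}}
\newcommand{\lone}[1]{\lVert#1\rVert_{\ell_1}}

\begin{document}
\title{Coherence Cost and Irreversibility of Quantum Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A unitary gate can consume far more coherence than it can produce. In
every large dimension $d$ there is a gate that costs
$\log d-O(\log\log d)$ maximally coherent qubits per use, while adaptive
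protocols extract only a constant number per use. This holds even if all
maximally incoherent operations (MIO) are free. We determine the MIO
cost of simulating many parallel uses of any finite-dimensional channel
in diamond norm. It is given by an additive single-letter formula and
can be approximated by a semidefinite program of polynomial size. For
isometries, incoherent operations (IO) attain the same cost; for general
channels, the IO cost is not additive. A qubit gate is reversible
exactly when it is equivalent to the identity or the Hadamard gate, and
a rotation by a small angle $\alpha$ costs $\pi\alpha/(2\ln2)$ to first
order. The formula also gives the entanglement cost, under separable
operations, of a family of diagonal bipartite gates. Consequently,
sufficiently weak two-qubit Ising gates cost more entanglement under
LOCC than they generate, and gates of bounded entangling capacity can
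have unbounded entanglement cost.
\end{abstract}

\maketitle

\section{Introduction}

The resource theory of coherence treats superposition in a fixed basis
as a commodity~\cite{BCP}. Pure states can be bought and sold at the
same asymptotic price under incoherent operations (IO)~\cite{WY}. Under
the larger class of maximally incoherent operations (MIO), so can all
states~\cite{Zhao}. Coherence is ultimately spent on operations,
however, and their price is much less understood.

Shaya and Baghali Khanian meet this issue in communication with
incoherent coding maps~\cite{SK}. For the Fourier channel they find an
exact balance: the coherence produced by one use pays for inverting
another. They ask how transmission trades off against the coherence
spent on decoding. Underneath lies a more basic question. How much
coherence does a given operation need, and is this the amount that the
operation can produce?

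Ben Dana \textit{et al.} defined both quantities under IO~\cite{BGMW}.
They determined the generating capacity of unitary gates and found noisy
channels with zero capacity and positive cost. The cost of a gate
remained unknown, even for a qubit rotation. Garc\'ia D\'iaz \textit{et
al.}~\cite{Diaz} and Liu and Winter~\cite{LW} asked whether cost and
capacity agree under MIO, as they do for classical-quantum channels. Liu
and Yuan found a gap when coherence is extracted by parallel uses of the
channel~\cite{LY}; the question concerns adaptive extraction, which can
yield more. The MIO cost is a smoothed robustness~\cite{Diaz}. The
generalized Stein lemma of Gao, Ji, and Liu~\cite{GJL} identifies its
rate, at every fixed error, with a relative entropy regularized over
arbitrarily many channel uses.

Theorem~\ref{thm:cost} gives a single-letter formula for the MIO cost of
every finite-dimensional channel, and shows that IO attains it for every
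gate. The formula answers the reversibility question in the negative.
Every qubit gate, apart from those equivalent to the identity or the
Hadamard gate, costs strictly more than it generates
(Theorem~\ref{thm:qubit}). In large dimension the gap is nearly as wide
as possible: a gate can have bounded capacity and almost the cost of the
Fourier transform (Theorem~\ref{thm:gap}).

The same quantity governs nonlocal gates. For a family that includes all
two-qubit controlled gates up to local unitaries, it is the entanglement
cost under separable operations (Theorem~\ref{thm:sep}). It therefore
bounds the cost under local operations and classical communication
(LOCC) with any number of rounds, and separates that cost from the
entangling capacity of Ref.~\cite{BHLS}.

Our starting point is a pair of tools from Ref.~\cite{SK}. A sampling
lemma implements operators whose columns have small $\ell_1$ norm, and a
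converse splits an operator into two parts that are bounded in different
norms. We optimize such splittings by Calder\'on's complex
interpolation~\cite{Calderon,BL}; interpolation between spaces of
operators is studied by Pisier~\cite{Pisier}. Splittings of Stinespring
isometries also appear in recent work on channel
discrimination~\cite{GJL,WangYang}. For the regularized divergence
between two fixed channels, Schmitt and Sutter give a single-letter
variational expression with variables of unbounded dimension~\cite{SS}.

\section{Simulation model}
\label{sec:model}

\subsection{Incoherent operations}

All systems are finite dimensional and carry reference bases, with
product bases on composite systems. We write $d_A=\dim A$ and take
$\log$ to base two. A channel is MIO if it maps diagonal states to
diagonal states. It is IO if it has Kraus operators with at most one
nonzero entry per column. Every IO channel is MIO. The resource is
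$\ket{\Psi_K}=K^{-1/2}\sum_j\ket j$, which is worth $\log K$ maximally
coherent qubits. Its projector is $\Psi_K$.

\subsection{Costs and capacities}

For $\mathcal F\in\{\IO,\MIO\}$, let $K^{\mathcal F}_\varepsilon(\N)$ be
the least $K$ such that some $\Lambda\in\mathcal F$ satisfies
\[
  \tfrac12\norm{\Lambda(\,\cdot\otimes\Psi_K)-\N}_\diamond\le\varepsilon.
\]
The \emph{coherence cost} of a channel $\N_{A\to B}$ is
\begin{equation}
  C^{\mathcal F}(\N)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}
     \frac1n\log K^{\mathcal F}_\varepsilon(\N^{\otimes n}).
\end{equation}
The simulation must thus work on all inputs, including those entangled
across uses and with a reference.

The \emph{generating capacity} $C_\gen$ is the largest rate at which
maximally coherent qubits can be produced, with vanishing error, by
alternating uses of the channel with free operations on a system with
arbitrary memory. Let $H(\psi)$ be the Shannon entropy of the
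distribution $\abs{\psi_x}^2$. For a unitary $U$,
\begin{equation}
  C_\gen(U)=\max_{\norm{\psi}=1}\bigl[H(U\psi)-H(\psi)\bigr]
  \label{eq:gen}
\end{equation}
under IO~\cite[Theorem~1]{BGMW}. The value under MIO is the same
(Appendix~\ref{app:gen}). A gate is \emph{reversible} if its cost equals
$C_\gen$.

\subsection{Channel dilations and norms}

Let $V:A\to B\otimes E$ be a Stinespring isometry of $\N$. For a vector
$\psi\in B\otimes E$ and an operator $X:A\to B\otimes E$, define
\begin{equation}
\begin{aligned}
  r(\psi)^2&=\min\{\tr D:D\text{ diagonal},\ \tr_E\dyad\psi\le D\},\\
  \cn X&=\max_x r(X\ket x).
\end{aligned}
\label{eq:cnorm}
\end{equation}
For trivial $E$, $\cn X$ is the largest $\ell_1$ norm of a column of
$X$. In general, $\log\cn V^2$ is the log-robustness of
$\N$~\cite{Diaz}. We write $\on\cdot$ for the operator norm and
$\norm{\cdot}_q$ for Schatten norms.

A \emph{family} is a bounded continuous operator-valued function on the
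strip $0\le\Re z\le1$ that is analytic in its interior. For
$0<\theta<1$, the interpolation norm is
\begin{equation}
  \tn X\theta=\inf_F\sup_{t\in\mathbb R}
     \max\bigl\{\on{F(it)},\cn{F(1+it)}\bigr\},
  \label{eq:interp}
\end{equation}
where $F$ ranges over families with $F(\theta)=X$. Put
\begin{equation}
  C_\theta(\N)=\frac2\theta\log\tn V\theta,\qquad
  C(\N)=\inf_{0<\theta<1}C_\theta(\N).
  \label{eq:formula}
\end{equation}
These quantities involve one copy of $V$ and do not depend on the
dilation. The infimum is the limit as $\theta\downarrow0$, and
$0\le C\le C_\theta\le\log d_B$ (Appendix~\ref{app:interp}).

\section{Coherence cost of a channel}
\label{sec:cost}

\begin{theorem}[Coherence cost]
\label{thm:cost}
For every finite-dimensional channel $\N$ and every $0<\varepsilon<1$,
\begin{equation}
  \lim_{n\to\infty}\frac1n\log K^{\MIO}_\varepsilon(\N^{\otimes n})=C(\N),
\end{equation}
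and $C(\N_1\otimes\N_2)=C(\N_1)+C(\N_2)$. The same limit holds with IO
in place of MIO if $\N$ is an isometry or, more generally, an instrument
\begin{equation}
  \N(\rho)=\sum_aL_a\rho L_a^\dagger\otimes\dyad a_J
  \label{eq:instrument}
\end{equation}
that records its Kraus index in the reference basis of $J$.
\end{theorem}

Simulating $\N^{\otimes n}$ with $\Psi_K$ amounts to approximating
$V^{\otimes n}$ in operator norm by an operator $X$ with
$\cn X^2\lesssim K$. Both norms and both dual norms are
submultiplicative under tensor products, so $\tn\cdot\theta$ is
multiplicative. For achievability, the Poisson integral on the strip
splits $V^{\otimes n}$ into a small error from the left boundary and a
cheap approximation from the right boundary. For instruments, sampling
turns this approximation into an IO channel. The converse follows from
convexity of $\log\tn\cdot\theta$ in $\theta$, applied at $\theta$ of
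order $1/n$ (Appendix~\ref{app:cost}).

\subsection{Computing the cost}

\begin{proposition}[Finite approximation]
\label{prop:sdp}
There is a universal constant $a$ such that
\[
  0\le C_\theta(\N)-C(\N)\le a\,d_Ad_B\sqrt\theta.
\]
The cost $C(\N)$ is determined within $\delta$ by the value of a
semidefinite program of size polynomial in $d_A$, $d_B$, and $1/\delta$.
\end{proposition}

The first statement follows from Harnack's inequality. For the second,
we replace the family in Eq.~\eqref{eq:interp} by an exponential
polynomial (Appendix~\ref{app:sdp}).

\subsection{Nonadditivity under IO}

Discarding the record in Eq.~\eqref{eq:instrument} is IO. Every Kraus
representation of a channel therefore gives a single-letter upper bound
on its IO cost. No additive quantity equals that cost for all channels.

\begin{proposition}[Nonadditivity]
\label{prop:nonadd}
There are channels $\mathcal S$ and $\N$ with
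$C^{\IO}(\mathcal S\otimes\N)<C^{\IO}(\mathcal S)+C^{\IO}(\N)$.
\end{proposition}

In the example, $\mathcal S$ prepares a mixed state that is expensive
under IO. The channel $\N$ is expensive when its input lies in the
support of that state, and a joint simulation recycles this input
(Appendix~\ref{app:nonadd}).

\section{Irreversibility}
\label{sec:irrev}

For a unitary $U$, we write $C(U)$ for its common cost under IO and MIO.

\subsection{Qubit gates}

Up to permutations and diagonal phases on either side, every qubit gate
is a rotation
\[
  R_\alpha=\begin{pmatrix}\cos\alpha&-\sin\alpha\\
     \sin\alpha&\cos\alpha\end{pmatrix},\qquad0\le\alpha\le\frac\pi4.
\]
The endpoints are equivalent to the identity and the Hadamard gate.

\begin{theorem}[Qubit gates]
\label{thm:qubit}
We have $C(R_\alpha)>C_\gen(R_\alpha)$ for $0<\alpha<\pi/4$, with
equality at both endpoints. As $\alpha\downarrow0$,
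\begin{align*}
  \frac{C(R_\alpha)}\alpha&\to\frac\pi{2\ln2}=2.266\ldots,\\
  \frac{C_\gen(R_\alpha)}\alpha&\to
     \kappa:=\frac2{\ln2}\max_{s>0}\frac s{\cosh s}=1.912\ldots.
\end{align*}
\end{theorem}

Each input state in Eq.~\eqref{eq:gen} defines a rank-one family in the
problem dual to Eq.~\eqref{eq:interp}. Averaging this family over a
symmetry of the gate strictly improves the resulting lower bound. The
slope of the cost comes from matching explicit primal and dual families
(Appendix~\ref{app:qubit}).

\subsection{Gates with bounded capacity}

\begin{theorem}[Nearly maximal irreversibility]
\label{thm:gap}
There is a universal constant $a$ such that, for every sufficiently
large $d$, some unitary $U_d=U_d^\dagger$ on $\mathbb C^d$ satisfies
\[
  C_\gen(U_d)\le a,\qquad C(U_d)\ge\log d-5\log\log d-a.
\]
\end{theorem}

The gate changes the sign of a random subspace of dimension about
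$d/\ln^2d$. Every vector in that subspace is spread nearly evenly over
the basis, so the gate barely changes the entropy of any state. A
simulation must nevertheless treat this subspace differently from a
second random subspace, and an operator with columns of small $\ell_1$
norm cannot tell them apart (Appendix~\ref{app:gap}). The construction
is modeled on Rudin's $\Lambda(p)$ sets~\cite{Rudin}.

\section{Entanglement cost of nonlocal gates}
\label{sec:ent}

For a bipartite gate $W$, define $E^{\mathrm{LOCC}}(W)$ as in
Sec.~\ref{sec:model}, with LOCC as the free operations and the maximally
entangled state $\Phi_K$ in place of $\Psi_K$. Allowing all separable
operations, that is, channels with product Kraus operators, gives
$E^{\mathrm{SEP}}(W)\le E^{\mathrm{LOCC}}(W)$. The entangling capacity
$E_\gen(W)$ equals the supremum of the increase in entanglement entropy
over pure inputs with local ancillas~\cite{BHLS}.

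Let $\Gamma$ be a finite abelian group, and expand a function on it in
characters as $u=\sum_\chi\hat u(\chi)\chi$. Define
\begin{equation}
\begin{aligned}
  W_u&=\sum_{x,y\in\Gamma}u(x-y)\dyad x\otimes\dyad y,\\
  T_u&=\sum_{\chi,\chi'}\hat u(\chi/\chi')\dyad{\chi}{\chi'},
\end{aligned}
\end{equation}
where the characters label the reference basis for $T_u$. Both operators
are unitary when $\abs u=1$.

\begin{theorem}[Nonlocal gates]
\label{thm:sep}
For every finite abelian group $\Gamma$ and every function $u$ of
modulus one on $\Gamma$,
\[
  E^{\mathrm{LOCC}}(W_u)\ge E^{\mathrm{SEP}}(W_u)=C(T_u).
\]
\end{theorem}

\begin{corollary}[Irreversibility of entangling gates]
\label{cor:ent}
\textup{(a)} For $0\le\alpha\le\pi/4$, the two-qubit gate
$W=e^{i\alpha\sigma_z\otimes\sigma_z}$ has
$E^{\mathrm{SEP}}(W)=C(R_\alpha)$. For all sufficiently small
$\alpha>0$, $E^{\mathrm{LOCC}}(W)>E_\gen(W)$.

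\textup{(b)} Let $p$ be an odd prime and $\Gamma=\mathbb F_p^2$. Let
$u=-1$ on the parabola $\{(t,t^2):t\in\mathbb F_p\}$ and $u=1$
elsewhere. Then $E_\gen(W_u)\le8$, whereas
$E^{\mathrm{SEP}}(W_u)\ge\log p$.
\end{corollary}

The proofs are in Appendix~\ref{app:ent}, and Table~\ref{tab:rates}
collects the examples. The lower bounds in Theorems~\ref{thm:cost}
and~\ref{thm:sep} also hold for the net consumption when a simulation
returns part of its resource as a maximally coherent or maximally
entangled state.

\begin{table}[t]
\caption{Rates per use. The first three rows concern coherence under IO
or MIO. The last two give the entangling capacity and the entanglement
cost under separable operations. Entries containing $\alpha$ are to
first order.}
\label{tab:rates}
\begin{ruledtabular}
\begin{tabular}{lcc}
Gate & Capacity & Cost\\ \hline
Hadamard & $1$ & $1$\\
Rotation $R_\alpha$ & $\kappa\alpha$ & $\pi\alpha/(2\ln2)$\\
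Reflection $U_d$ & $O(1)$ & $\log d-O(\log\log d)$\\
Ising & $\le\kappa\alpha$ & $\pi\alpha/(2\ln2)$\\
Parabola & $\le8$ & $\ge\log p$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Discussion and open questions}

Unitary gates are the operational counterpart of pure states, but they
do not inherit the reversibility of pure-state coherence or
entanglement. The balance found for the Fourier channel in
Ref.~\cite{SK} is special. Undoing $U_d$ on its whole input space takes
the coherence produced by $\Omega(\log d)$ further uses. The guarantee
in that work that an IO decoder keeps half the capacity therefore cannot
be obtained by first generating coherence and then inverting the channel
on all inputs. We have not determined the capacities with incoherent
decoding, where the code space is also optimized.

Three further questions remain. What is the IO cost of a general noisy
channel? Can the rate $C(\N)$ be attained when each output must be
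delivered before the next input arrives? Can LOCC attain the slope
$\pi/(2\ln2)$ for weak Ising gates? The protocol of Cirac \textit{et
al.} shows that this last slope is finite~\cite{CDKL}.

\onecolumngrid
\appendix

\section{Technical preliminaries}

\subsection{The coherence norm}

Regard $\psi\in B\otimes E$ as a $d_B\times d_E$ matrix, so that
$\tr_E\dyad\psi=\psi\psi^\dagger$. Then
\begin{equation}
  r(\psi)\le q\iff
  \begin{pmatrix}D&\psi\\\psi^\dagger&qI\end{pmatrix}\ge0
  \text{ for some diagonal $D$ with }\tr D\le q.
  \label{eq:lmi}
\end{equation}
Adding two such matrices gives the triangle inequality. Since
$\norm\psi\le r(\psi)\le\sqrt{d_B}\norm\psi$, the function $\cn\cdot$ is
a norm with
\begin{equation}
  d_A^{-1/2}\on X\le\max_x\norm{X\ket x}\le\cn X\le d_B^{1/2}\on X.
  \label{eq:equiv}
\end{equation}
A contraction applied to $E$ increases neither $\on\cdot$ nor
$\cn\cdot$. Both norms are invariant under basis permutations and
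diagonal unitaries on $A$ or $B$.

Cauchy--Schwarz gives $\dyad v\le\lone v\operatorname{diag}(\abs{v_y})$.
Conversely, testing $\dyad v\le D$ on the vector of phases of $v$ gives
$\lone v^2\le\tr D$ for diagonal $D$. Applying this to each block, we
obtain
\begin{equation}
  \Bigl\lVert\sum_aX_a\otimes\ket a_J\ket a_E\Bigr\rVert_{\mathrm c}^2
    =\max_x\sum_a\lone{X_a\ket x}^2.
  \label{eq:block}
\end{equation}

Dual norms refer to the bilinear pairing $\langle G,X\rangle=\tr G^TX$.
The dual of $\on\cdot$ is $\norm{\cdot}_1$, and the dual of $\cn\cdot$
is $\cn G^*=\sum_xr^*(G\ket x)$. For trivial $E$, this is
$\sum_x\max_y\abs{G_{yx}}$.

\begin{lemma}
\label{lem:sub}
Each of the norms $\on\cdot$, $\norm{\cdot}_1$, $\cn\cdot$, and
$\cn\cdot^*$ satisfies $\norm{X\otimes X'}\le\norm X\norm{X'}$.
\end{lemma}

\begin{proof}
This is standard for the first two. For the third, take the tensor
product of the diagonal matrices in Eq.~\eqref{eq:cnorm}. The unit ball
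of $r$ consists of the matrices $\sigma^{1/2}Q$, with $\sigma$ a
diagonal state and $Q$ a contraction. Hence
$r^*(\phi)=\max_\sigma\norm*{\sigma^{1/2}\phi}_1$ is the largest root
fidelity of $\phi\phi^\dagger$ with a diagonal state. Its
multiplicativity is known~\cite{ZHC}; we recall the direction needed.
Alberti's formula~\cite[Sec.~3.2]{Watrous} reads
$\norm*{\sigma^{1/2}\phi}_1=\frac12\inf_{Y>0}
[\tr(\phi\phi^\dagger Y^{-1})+\tr(\sigma Y)]$. The minimax theorem and a
rescaling of $Y$ give
\[
  r^*(\phi)^2=\inf_{Y>0}\tr(\phi\phi^\dagger Y^{-1})\max_yY_{yy}.
\]
A product choice of $Y$ shows that $r^*$ is submultiplicative. Summing
over columns finishes the proof.
\end{proof}

\subsection{Complex interpolation}
\label{app:interp}

The Poisson kernels of the strip are
\[
  \mu_j(\theta,t)=\frac{\sin\pi\theta}{2[\cosh\pi t-(-1)^j\cos\pi\theta]},
  \qquad j=0,1.
\]
They have total masses $1-\theta$ and $\theta$, and every family
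satisfies $F(\theta)=\sum_j\int F(j+it)\mu_j(\theta,t)\,dt$. As
$\theta\downarrow0$,
\begin{equation}
  \frac{\mu_0}\theta\to k_0(t)=\frac\pi{4\sinh^2(\pi t/2)},\qquad
  \frac{\mu_1}\theta\to k_1(t)=\frac\pi{4\cosh^2(\pi t/2)}.
  \label{eq:kernels}
\end{equation}
Moreover, $\mu_0/\theta\le k_0$, and
$\mu_1/\theta\le\pi/(2\cosh\pi t)$ for $\theta\le1/2$.

We use the following facts, valid for any two norms
$\norm{\cdot}_{(0)}$ and $\norm{\cdot}_{(1)}$ on a finite-dimensional
complex space~\cite[Theorem~4.1.2, Lemma~4.3.2, Corollary~4.5.2]{BL}.
\begin{enumerate}
\item[(I1)] A linear map with norms $a_0$ and $a_1$ at the endpoints has
norm at most $a_0^{1-\theta}a_1^\theta$ for $\tn\cdot\theta$.
\item[(I2)] Every family satisfies
$\ln\tn{F(\theta)}\theta\le\sum_j\int\ln\norm{F(j+it)}_{(j)}\,
\mu_j(\theta,t)\,dt$. In particular,
$\tn X\theta\le\norm X_{(0)}^{1-\theta}\norm X_{(1)}^\theta$.
\item[(I3)] The dual of $\tn\cdot\theta$ is the interpolation norm of
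the two dual norms.
\end{enumerate}

\begin{lemma}
\label{lem:mult}
For $0<\theta<\eta<1$,
\[
  \tn{X\otimes X'}\theta=\tn X\theta\tn{X'}\theta,\qquad
  \tn X\theta\le\on X^{1-\theta/\eta}\tn X\eta^{\theta/\eta}.
\]
\end{lemma}

\begin{proof}
Tensor products of families, Lemma~\ref{lem:sub}, and (I3) show that
both $\tn\cdot\theta$ and its dual are submultiplicative. Testing
$X\otimes X'$ against a product of norming functionals gives equality.
For the second claim, let $G$ be a family whose dual boundary norms are
at most one. Its vertical translates have the same property, so (I3)
gives $\abs{\langle G(\eta+it),X\rangle}\le\tn X\eta$. Apply the
three-lines theorem to $\langle G(z),X\rangle$ on $0\le\Re z\le\eta$,
and take the supremum over $G$.
\end{proof}

Since $\on V=1$, the lemma shows that $C_\theta$ is nondecreasing in
$\theta$ and additive over channels. Hence
$C=\lim_{\theta\downarrow0}C_\theta$ is additive.
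Equation~\eqref{eq:equiv} and the maximum principle give
$\tn V\theta\ge1$, and (I2) gives $\tn V\theta\le d_B^{\theta/2}$. Any
two dilations are related in both directions by contractions on the
environment, so (I1) shows that they give the same $C_\theta$.

\subsection{Generating capacity under MIO}
\label{app:gen}

The relative entropy of coherence
$C_r(\rho)=S(\operatorname{diag}\rho)-S(\rho)$ is an asymptotically
continuous MIO monotone~\cite{WY}. It suffices to show that one use of
$U$ increases it by at most the right-hand side $g$ of
Eq.~\eqref{eq:gen}. The term $S(\rho)$ does not change. Conditioning the
diagonal on the basis state of the memory reduces the claim to
$S(\operatorname{diag}U\rho U^\dagger)-S(\operatorname{diag}\rho)\le g$
for states $\rho$ on $A$.

Let $v$ be a centered complex Gaussian vector with covariance $\rho$,
and put $\eta(v)=-\sum_x\abs{v_x}^2\log\abs{v_x}^2$. Each $\abs{v_x}^2$
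is exponential with mean $\rho_{xx}$. Thus
$\mathbb E\eta(v)-S(\operatorname{diag}\rho)$ is a constant independent
of $\rho$. Taking expectations in $\eta(Uv)-\eta(v)\le g\norm v^2$
proves the claim.

\section{Proofs for the coherence cost}
\label{app:cost}

\subsection{Approximating tensor powers}

\begin{lemma}[Approximation rate]
\label{lem:rate}
Let $V$ be a Stinespring isometry of $\N$.

\textup{(a)} If $R>C(\N)$, there are contractions $X_n$ such that
$\on{X_n-V^{\otimes n}}$ and $2^{-nR/2}\cn{X_n}$ tend to zero
exponentially.

\textup{(b)} Let $0<b<1$. If, for infinitely many $n$, there is a
contraction $X_n$ with $\on{X_n-V^{\otimes n}}\le b$ and
$\cn{X_n}\le2^{nR/2}$, then $R\ge C(\N)$.
\end{lemma}

\begin{proof}
(a) Fix $\theta$ with $C_\theta<R$. By Lemma~\ref{lem:mult}, some family
$F$ has $F(\theta)=V^{\otimes n}$ and boundary norms at most
$2\cdot2^{n\theta C_\theta/2}$. The Poisson formula for
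$2^{nR(z-\theta)/2}F(z)$ gives
\[
  V^{\otimes n}=Y_0+Y_1,\qquad\on{Y_0}\le\delta_n,\qquad
  \cn{Y_1}\le2^{nR/2}\delta_n,\qquad
  \delta_n=2\cdot2^{-n\theta(R-C_\theta)/2}.
\]
The contraction $X_n=Y_1/(1+\delta_n)$ is within $2\delta_n$ of
$V^{\otimes n}$.

(b) Suppose $R<C$. Fix $s>0$ and $0<\eta<1$, and put $\theta=2s/n$,
which is below $\eta$ for large $n$. Let $Y=V^{\otimes n}-X_n$. By (I2),
$\tn{X_n}\theta\le2^{sR}$ and
\[
  \tn Y\eta\le2^{n\eta C_\eta/2}+2^{n\eta R/2}
     \le2\cdot2^{n\eta C_\eta/2}.
\]
Both parts of Lemma~\ref{lem:mult} now give
\[
  2^{sC}\le\tn{V^{\otimes n}}\theta\le\tn{X_n}\theta+\tn Y\theta
     \le2^{sR}+b^{1-\theta/\eta}\,2^{\theta/\eta}\,2^{sC_\eta}.
\]
Letting $n\to\infty$ and then $\eta\downarrow0$ yields
$(1-b)2^{sC}\le2^{sR}$. This fails for large $s$.
\end{proof}

\subsection{Achievability}

Suppose that $\M$ is a channel, $\M-\tr_E(X\cdot X^\dagger)$ is
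completely positive, and $\on{X-V}\le\delta\le1$. Then
\begin{equation}
  \tfrac12\norm{\M-\N}_\diamond\le2\delta.
  \label{eq:error}
\end{equation}
Indeed, $X$ is a contraction, so on any input state with a reference its
output is within $2\delta$ of the target in trace norm. The remaining
output is positive and has trace at most $1-(1-\delta)^2\le2\delta$.

Fix $R>C(\N)$, let $K=\lceil2^{nR}\rceil\ge2$, and take $X=X_n$ from
Lemma~\ref{lem:rate}(a). Put $\zeta=\cn X^2/K$, which tends to zero.

\begin{proof}[Achievability under MIO]
We use the construction of Ref.~\cite{Diaz}. Define the channel
\[
  \M(\rho)=\tr_E(X\rho X^\dagger)+\tr[(I-X^\dagger X)\rho]\dyad0.
\]
For large $n$, $\cn X^2+1\le K$. There are therefore diagonal states
$\sigma_x$ with $\M(\dyad x)\le K\sigma_x$. The channel
\[
  \Lambda(\rho\otimes\tau)=\tr(\Psi_K\tau)\M(\rho)
   +\tr[(I-\Psi_K)\tau]\sum_x\rho_{xx}\frac{K\sigma_x-\M(\dyad x)}{K-1}
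\]
maps $\dyad x\otimes\dyad j$ to $\sigma_x$, so it is MIO. It implements
$\M$ when $\tau=\Psi_K$. Equation~\eqref{eq:error} shows that the error
vanishes.
\end{proof}

The sampling lemma of Ref.~\cite[Appendix~C]{SK} implies the following.
For every operator $L$, there is a finitely valued random operator $Z$,
with at most one nonzero entry per column, such that
\begin{equation}
  \mathbb EZ=L,\qquad
  \mathbb EZ^\dagger Z\le L^\dagger L+\sum_x\lone{L\ket x}^2\dyad x.
  \label{eq:sampling}
\end{equation}
Its columns are drawn independently, each retaining one rescaled entry
chosen in proportion to its absolute value.

\begin{proof}[Achievability under IO]
The channel $\N^{\otimes n}$ again has the form~\eqref{eq:instrument}.
Use the dilation $\sum_aL_a\otimes\ket a_J\ket a_E$. Averaging $X$ over
random diagonal phases on $J$ and the conjugate phases on $E$ fixes this
dilation and increases neither norm. We may thus assume
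$X=\sum_aX_a\otimes\ket a_J\ket a_E$.

Apply Eq.~\eqref{eq:sampling} to each operator
$X_a\otimes\ket a_J\otimes\bra{\Psi_K}$, obtaining $Z_a$. The factor
$\bra{\Psi_K}$ divides the $\ell_1$ norm of every column by $\sqrt K$.
By Eq.~\eqref{eq:block},
\[
  \sum_a\mathbb EZ_a^\dagger Z_a\le X^\dagger X\otimes\Psi_K+\zeta I
     \le(1+\zeta)I.
\]
Take as Kraus operators the values of $Z_a/\sqrt{1+\zeta}$, weighted by
the square roots of their probabilities. Write the remaining deficit as
$\sum_j\dyad{v_j}$ and add the operators $\dyad{0}{v_j}$. This defines
an IO channel. For any random operator $Z$, the map
\begin{equation}
  \rho\mapsto\mathbb E[Z\rho Z^\dagger]-(\mathbb EZ)\rho(\mathbb EZ)^\dagger
   =\mathbb E[(Z-\mathbb EZ)\rho(Z-\mathbb EZ)^\dagger]
  \label{eq:variance}
\end{equation}
is completely positive. Hence Eq.~\eqref{eq:error} applies to the
implemented channel with the operator $X/\sqrt{1+\zeta}$, and the error
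vanishes.
\end{proof}

\subsection{Converse}

The next lemma is a form of the continuity of Stinespring
dilations~\cite{KSW}.

\begin{lemma}
\label{lem:ksw}
Let $V':A\to B\otimes E'$ and $V:A\to B\otimes E$ be dilations of
channels $\M$ and $\N$ with
$\frac12\norm{\M-\N}_\diamond\le\varepsilon<1$. There is a contraction
$Q:E'\to E$ with
$\on{(I\otimes Q)V'-V}\le b_\varepsilon:=\sqrt{1-(1-\varepsilon)^2}$.
\end{lemma}

\begin{proof}
Put $f=1-\varepsilon$. For each input state $\rho$, Uhlmann's theorem
identifies the maximum of $\Re\tr[\rho V^\dagger(I\otimes Q_0)V']$ over
contractions $Q_0$ with the root fidelity of the two outputs on a
purification of $\rho$. This is at least $f$ by the Fuchs--van de Graaf
inequality. By the minimax theorem, a single $Q_0$ satisfies
$\Re[V^\dagger(I\otimes Q_0)V']\ge fI$. For $Q=fQ_0$, the squared
distance is at most $1-2f^2+f^2$.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:cost}]
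Let $\M=\Lambda(\,\cdot\otimes\Psi_K)$ simulate $\N^{\otimes n}$ with
error $\varepsilon$, where $\Lambda$ is MIO. Then
$\M(\dyad x)\le\Lambda(\dyad x\otimes I_K)$, and the right-hand side is
diagonal with trace $K$. A dilation $V'$ of $\M$ therefore has
$\cn{V'}\le\sqrt K$. Lemma~\ref{lem:ksw} gives a contraction
$X=(I\otimes Q)V'$ with $\cn X\le\sqrt K$ at distance at most
$b_\varepsilon<1$ from $V^{\otimes n}$. By Lemma~\ref{lem:rate}(b),
$\liminf_nn^{-1}\log K\ge C(\N)$. This covers IO as well.
\end{proof}

If the target also returns $\Psi_{K'}$, apply $\bra{\Psi_{K'}}$ to that
output of $X$. For diagonal $D$, the operator
$\bra{\Psi_{K'}}D\ket{\Psi_{K'}}$ is diagonal with trace $\tr D/K'$. The
same proof therefore bounds $\log(K/K')$.

\subsection{Finite approximation}
\label{app:sdp}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
Put $d=d_Ad_B$, $c=\frac12C\ln2$, and $\ell=\frac12\ln d_A$. All implied
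constants are universal. We may assume $d\ge2$. For the first claim, we
may also assume that $\theta\ln d$ is below a small constant, since
otherwise it follows from $C_\theta\le\log d$.

\emph{Convergence in $\theta$.} For $0<\tau<\theta$, choose a family
$F_\tau$ with boundary norms at most one and
$F_\tau(\tau)=e^{-\tau c_\tau}V$, where $c_\tau\to c$ as
$\tau\downarrow0$. Equation~\eqref{eq:equiv} and the three-lines theorem
give $\on{F_\tau(z)}\le e^{\ell\Re z}$. For a unit vector $\psi$, the
function
\[
  h(z)=1-\Re\bigl[e^{-\ell z}\bra\psi V^\dagger F_\tau(z)\ket\psi\bigr]
\]
is thus nonnegative and harmonic, with $h(\tau)\le(c_\tau+\ell)\tau$.
The map $\tan(\pi z/2)$ takes the open strip onto the right half-plane.
By Harnack's inequality, $h(x)/\tan(\pi x/2)$ is nonincreasing on
$(0,1)$. A limit point $Y$ of $F_\tau(\theta)$ therefore satisfies
$\tn Y\theta\le1$, $\on Y\le e^{\ell\theta}$, and
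\[
  \Re(V^\dagger Y)\ge mI,\qquad
  m=e^{\ell\theta}\Bigl[1-\frac2\pi(c+\ell)\tan\frac{\pi\theta}2\Bigr]
   =e^{-c\theta+O(\theta^2\ln^2d)}.
\]
Put $\xi^2=e^{2\ell\theta}/m^2-1=O(\theta\ln d)$. Expanding the square
gives $\on{Y/m-V}\le\xi$. In the polar decomposition $Y/m=V'P$, we have
$I\le P\le\sqrt{1+\xi^2}\,I$, so $\on{V'-V}=O(\xi)$.

The operator $VV'^\dagger+(I-VV^\dagger)(I-V'V'^\dagger)$ is within
$O(\xi)$ of $I$. Its unitary polar factor $U$ satisfies $UV'=V$ and
$\on{U-I}=O(\xi)$. The map $X\mapsto UXP^{-1}$ sends $Y$ to $mV$. It
contracts $\on\cdot$, and by Eq.~\eqref{eq:equiv} it has norm at most
$1+O(\xi\sqrt d)$ for $\cn\cdot$. Thus (I1) gives
\[
  \theta^{-1}\ln\tn V\theta\le c+O(\theta\ln^2d+\xi\sqrt d)
     =c+O(d\sqrt\theta).
\]

\emph{Discretization.} Take $d_E\le d$ and $\theta\le1/2$ of order
$(\delta/d)^2$. It remains to approximate $\tn V\theta\in[1,\sqrt d]$
within a small multiple of $\theta\delta$. Let $F(\theta)=V$ have
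boundary norms at most $q\le2\sqrt d$. As in periodic
interpolation~\cite{Cwikel}, for $T\ge1$ set
\[
  \tilde F(z)=\sum_{j\in\mathbb Z}
    \operatorname{sinc}^2\Bigl(\frac{z-\theta}{iT}+j\Bigr)F(z+ijT),
  \qquad\operatorname{sinc}w=\frac{\sin\pi w}{\pi w}.
\]
This family has period $iT$ and $\tilde F(\theta)=V$. Parseval's
identity gives
$\sum_j\abs{\operatorname{sinc}(w+j)}^2\le e^{2\pi\abs{\Im w}}$, so its
boundary norms are at most $qe^{2\pi/T}$.

The Fej\'er mean of degree $M$ in the vertical direction has the form
$\sum_{\abs k\le M}X_ke^{2\pi kz/T}$ and obeys the same boundary bounds.
Cauchy's estimate gives $\on{\tilde F'}=O(d/\theta)$ on $\Re z=\theta$,
and the Fej\'er kernel has first absolute moment $O(T/\sqrt M)$. Adding
a constant therefore restores the value $V$ at $\theta$ while increasing
the boundary norms by $O(d^2T/(\theta\sqrt M))$.

By Bernstein's inequality, the supremum of the norm of such a polynomial
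on a vertical line is at most $(1-\pi M/N)^{-1}$ times its maximum on
$N>\pi M$ equally spaced points of a period. Minimize this maximum, over
both boundary lines, among polynomials with value $V$ at $\theta$. By
Eq.~\eqref{eq:lmi}, this is a semidefinite program. Choosing $T$, $M$,
and $N$ successively as polynomials in $d$ and $1/\delta$ gives the
required accuracy.
\end{proof}

\subsection{Nonadditivity}
\label{app:nonadd}

\begin{proof}[Proof of Proposition~\ref{prop:nonadd}]
On $\mathbb C^3$, let $P=I-\Psi_3$ and $\sigma=P/2$. Let $\mathcal S$
have trivial input and prepare $\sigma$, and define
\[
  \N(\rho)=\tr(P\rho)\Psi_{2^m}+\tr(\Psi_3\rho)\dyad0.
\]
The cost of $\mathcal S$ is the coherence of formation of
$\sigma$~\cite{WY}. The entries of a unit vector $\psi$ in the range of
$P$ sum to zero, so their moduli are the sides of a triangle. Heron's
formula gives $\sum_x\abs{\psi_x}^4\le1/2$, and hence $H(\psi)\ge1$.
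Thus $C^{\IO}(\mathcal S)\ge1$. By Ref.~\cite[Theorem~7]{BGMW},
$C^{\IO}(\N)\ge C_r(\N(\sigma))-C_r(\sigma)=m-\log(3/2)$. The two costs
sum to at least $m+\log(4/3)$.

Let $\Pi$ run over the six permutation matrices, and let $s_j$ run over
the three vectors $(\ket a-\ket b)/\sqrt2$ with $a<b$. By Schur's lemma,
$\mathcal S\otimes\N$ has Kraus operators
\[
  L_\Pi=6^{-1/2}\Pi P\otimes\ket{\Psi_{2^m}},\qquad
  L_j=3^{-1/2}\dyad{s_j}{\Psi_3}\otimes\ket0.
\]
Let $V$ dilate the corresponding instrument. Put $k=\frac12m\ln2$, take
$\theta\le1/k$, and define
\[
  \lambda(z)=\frac{k(z-\theta)}{1+k(z+\theta)},\qquad
  \nu(z)=\frac{e^{-k\theta}(1+2k\theta)}{1+k(z+\theta)}.
\]
Consider the family with blocks
\[
  F_\Pi(z)=e^{-kz}6^{-1/2}\Pi[P+\lambda(z)\Psi_3]\otimes\ket{\Psi_{2^m}},
  \qquad F_j(z)=\nu(z)L_j.
\]
It satisfies $F(\theta)=e^{-k\theta}V$. On the left boundary,
$\abs\lambda^2+\abs\nu^2\le1$ because $e^{-2k\theta}(1+2k\theta)\le1$,
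so $F$ is a contraction. On the right boundary, $\abs{1-\lambda}$ and
$\abs\nu$ are at most $3/k$. Using
$P+\lambda\Psi_3=I-(1-\lambda)\Psi_3$ and
$\lone{\ket{\Psi_{2^m}}}=e^k$ in Eq.~\eqref{eq:block} gives
$\cn{F(1+it)}\le1+6/k$. By (I2) and Theorem~\ref{thm:cost},
\[
  C^{\IO}(\mathcal S\otimes\N)\le m+2\log(1+6/k),
\]
which is below $m+\log(4/3)$ for large $m$.
\end{proof}

\section{Proofs of irreversibility}

\begin{lemma}[Dual bound]
\label{lem:dual}
Let $U$ be unitary, and let $G$ be a family with $\norm{G(it)}_1\le1$
and $\cn{G(1+it)}^*\le1$. Suppose that
$\langle G(\theta),U\rangle=1+a\theta+o(\theta)$ as
$\theta\downarrow0$, with $a$ real. Then
\[
  \frac{\ln2}2\,C(U)\ge a-\int k_0(t)\ln\norm{G(it)}_1\,dt
     -\int k_1(t)\ln\cn{G(1+it)}^*\,dt.
\]
Also, every matrix $G$ with $\norm G_1=\langle G,U\rangle=1$ gives
$C(U)\ge-2\log\cn G^*$.
\end{lemma}

\begin{proof}
We have $\tn U\theta\ge\abs{\langle G(\theta),U\rangle}/\tn{G(\theta)}\theta^*$.
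Bound the denominator by (I2) and (I3), take logarithms, and divide by
$\theta$. The integrands $-\ln\norm{G}$ are nonnegative, so Fatou's
lemma and Eq.~\eqref{eq:kernels} give the first claim. For the second,
use $\tn G\theta^*\le(\cn G^*)^\theta$.
\end{proof}

\subsection{Qubit gates}
\label{app:qubit}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
\emph{Capacity.} Let $\gamma\in[0,\pi/4]$ be the Fubini--Study angle
from $\psi$ to the nearest basis state. Then
$H(\psi)=h_2(\sin^2\gamma)$, with $h_2$ the binary entropy, and this
increases with $\gamma$. Since
$\abs{\bra\psi R_\alpha\ket\psi}\ge\cos\alpha$, the gate changes
$\gamma$ by at most $\alpha$. The maximum in Eq.~\eqref{eq:gen} is
therefore attained at some $\psi=(\cos\gamma,\sin\gamma)$ with
$0\le\gamma\le\gamma'=\gamma+\alpha\le\pi/4$.

With $s=\ln\cot\gamma$, the derivative of $h_2(\sin^2\gamma)$ is
$2s/(\ln2\cosh s)$. This gives the slope $\kappa$. Since
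$\cosh s\ge\sqrt2\,s$, we have $\kappa\le\sqrt2/\ln2<\pi/(2\ln2)$. At
$\alpha=0$ both rates vanish. At $\alpha=\pi/4$ both equal one, because
$C_\gen\le C\le1$.

\emph{Strict inequality.} Let $0<\alpha<\pi/4$, take the optimal
$\gamma$ and $\gamma'$, and put
\[
  u(z)=(\cos^{1+z}\gamma,\ \sin^{1+z}\gamma)^T,\qquad
  v(z)=(\cos^{1-z}\gamma',\ \sin^{1-z}\gamma')^T.
\]
The family $vu^T$ has both dual boundary norms equal to one. Its pairing
$v^TR_\alpha u$ with the gate has value one and derivative
$\frac12C_\gen\ln2$ at $z=0$. The signed permutation $J=R_{\pi/2}$
commutes with $R_\alpha$. Hence $G=\frac12(vu^T+Jvu^TJ^T)$ has the same
pairing and boundary norms at most one.

The matrix $G$ is a linear combination of $I$ and $J$. It is normal,
with eigenvalues $\frac12(v_0\pm iv_1)(u_0\mp iu_1)$. Put
$s_\gamma(t)=\sin2\gamma\,\sin(t\ln\tan\gamma)$, with $s_0=0$. At
$z=it$, we have $\abs{u_0\mp iu_1}^2=1\pm s_\gamma$ and
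$\abs{v_0\pm iv_1}^2=1\pm s_{\gamma'}$. Therefore
\[
  \norm{G(it)}_1=\tfrac12\sqrt{(1+s_\gamma)(1+s_{\gamma'})}
     +\tfrac12\sqrt{(1-s_\gamma)(1-s_{\gamma'})},
\]
which is below one whenever $s_\gamma(t)\ne s_{\gamma'}(t)$. At least
one of $\gamma,\gamma'$ lies in $(0,\pi/4)$. On that interval,
$s_\gamma$ is a nonzero sinusoid whose frequency determines $\gamma$; at
the endpoints it vanishes identically. The two functions thus differ on
a nonempty open set, and Lemma~\ref{lem:dual} gives $C>C_\gen$.

\emph{Lower bound on the slope.} Extend $R_\beta$ to complex angles and
take
\[
  G(z)=\frac{R_{\beta(z)}}{2\cos(\beta(z)-\alpha)},\qquad
  \beta(z)=\alpha+(\pi/4-\alpha)z.
\]
Then $\langle G(z),R_\alpha\rangle=1$. The singular values of $R_\beta$
are $e^{\pm\Im\beta}$, so $\norm{G(it)}_1=1$. On the right boundary,
$\abs{\cos\beta}=\abs{\sin\beta}$, and hence
$\cn G^*=\abs{\cos\beta}/\abs{\cos(\beta-\alpha)}$. Using
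$2\abs{\cos(x+iy)}^2=\cosh2y+\cos2x$ in Lemma~\ref{lem:dual} gives
\begin{equation}
  C(R_\alpha)\ge\int k_1(t)
   \log\Bigl(1+\frac{\sin2\alpha}{\cosh[(\pi/2-2\alpha)t]}\Bigr)dt.
\end{equation}
Since $\int k_1(t)/\cosh(\pi t/2)\,dt=\pi/4$, Fatou's lemma yields
$\liminf_{\alpha\downarrow0}C(R_\alpha)/\alpha\ge\pi/(2\ln2)$.

\emph{Upper bound on the slope.} Put $b(z)=\cos^2(\pi z/4)$ and
\[
  F(z)=\cos\alpha\,I+\sin\alpha\,\frac{b(z)}{b(\theta)}J,
\]
so that $F(\theta)=R_\alpha$. Although $F$ is unbounded, (I2) applies
after multiplying by $e^{\delta(z-\theta)^2}$ and letting
$\delta\downarrow0$. We have $b(it)=\cosh^2(\pi t/4)$ and
$\abs{b(1+it)}=\frac12\cosh(\pi t/2)$. Thus
\[
  b(\theta)^2\on{F(it)}^2\le1+\alpha^2[\cosh^4(\pi t/4)-1],\qquad
  b(\theta)\cn{F(1+it)}\le1+\frac\alpha2\cosh\frac{\pi t}2.
\]
Use $\ln b(\theta)=O(\theta^2)$, the bounds following
Eq.~\eqref{eq:kernels}, and $\ln(1+x)\le\min\{x,\frac43x^{3/4}\}$. In
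the limit $\theta\downarrow0$,
\[
  \frac{\ln2}2\,C(R_\alpha)
   \le\frac23\alpha^{3/2}\int k_0(t)[\cosh^4(\pi t/4)-1]^{3/4}dt
     +\frac\alpha2\int k_1(t)\cosh\frac{\pi t}2\,dt.
\]
The first integral converges, and the second equals $\pi/2$. Hence
$C(R_\alpha)\le\pi\alpha/(2\ln2)+O(\alpha^{3/2})$.
\end{proof}

\subsection{Gates with bounded capacity}
\label{app:gap}

We use L\'evy's lemma and the net argument from Milman's proof of
Dvoretzky's theorem~\cite{MS}. The lemma states that an $L$-Lipschitz
function of a uniform unit vector in $\mathbb C^d$ deviates from its
mean by more than $t$ with probability at most $2e^{-c_0dt^2/L^2}$,
where $c_0>0$ is universal.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $m=\lfloor d/\ln^2d\rfloor$. Let $P$ and $Q$ project onto the spans
of the first $m$ and the next $m$ columns of a Haar-random unitary, and
put $U=I-2P$. We show that each bound holds with probability tending to
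one.

\emph{Cost.} For a fixed unit vector $e$, the variable
$\bra e(Q-P)\ket e$ is distributed as a $2$-Lipschitz function of a
uniform unit vector, with mean zero. Polarization and a union bound over
$O(d^2)$ vectors show that all entries of $Q-P$ are
$O(\sqrt{\ln d/d})$. The matrix $G=(Q-P)^T/(2m)$ satisfies
\[
  \norm G_1=\langle G,U\rangle=1,\qquad\cn G^*=O(d^{-1/2}\ln^{5/2}d).
\]
Lemma~\ref{lem:dual} gives $C(U)\ge\log d-5\log\log d-O(1)$.

\emph{Capacity.} Write $\norm g_{L_q}=(d^{-1}\sum_x\abs{g_x}^q)^{1/q}$
and define the norm
\[
  N(g)=\min_{g=g_0+g_1}\bigl(\norm{g_0}_{L_4}+\ln d\,\norm{g_1}_{L_2}\bigr).
\]
On the unit sphere of $L_2$, it has Lipschitz constant at most $\ln d$
and mean at most $(\mathbb E\norm g_{L_4}^4)^{1/4}\le2$. It therefore
exceeds $2+t$ with probability at most $2e^{-c_0mt^2}$. The unit sphere
of $\mathbb C^m$ has a $1/2$-net with at most $5^{2m}$ points. For a
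large universal $t$, a union bound gives $N(g)\le2(2+t)\norm g_{L_2}$
for all $g$ in the range of $P$.

Let $\psi$ be any unit vector and $f=\sqrt d\,\psi$. Since $Uf-f=-2Pf$,
we can write $Uf=f+g_0+g_1$ with $\norm{g_0}_{L_4}=O(1)$ and
$\norm{g_1}_{L_2}=O(1/\ln d)$. With $\varphi(s)=s^2\log s^2$, we have
$H(\psi)=\log d-d^{-1}\sum_x\varphi(\abs{f_x})$. Put
$w=1+\abs f+\abs{Uf}$ entrywise, so that $\norm w_{L_2}\le3$ and
$w\le3\sqrt d$. The mean value theorem gives, entrywise,
\[
  \bigl|\varphi(\abs{Uf})-\varphi(\abs f)\bigr|
     \le6(\abs{g_0}+\abs{g_1})\,w(1+\ln w).
\]
Use $1+\ln w\le2\sqrt w$ for the term with $g_0$, and
$1+\ln w=O(\ln d)$ for the term with $g_1$. H\"older's inequality yields
\[
  \abs{H(U\psi)-H(\psi)}\le12\norm{g_0}_{L_4}\norm w_{L_2}^{3/2}
     +O(\ln d)\norm{g_1}_{L_2}\norm w_{L_2}=O(1).
\]
Equation~\eqref{eq:gen} completes the proof.
\end{proof}

\section{Proofs for nonlocal gates}
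\label{app:ent}

Let $Z_\chi=\sum_x\chi(x)\dyad x$. For any function $w$ on the group,
$T_w$ is normal with eigenvalues $w(x)$, and
\[
  W_w=\sum_\chi\hat w(\chi)Z_\chi\otimes Z_\chi^\dagger,\qquad
  \on{W_w}=\on{T_w}=\max_x\abs{w(x)},\qquad\cn{T_w}=\lone{\hat w}.
\]
Tensor powers of $W_u$ and $T_u$ correspond to the function
$u^{\otimes n}$ on $\Gamma^n$.

\subsection{Cost under separable operations}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Achievability.} Let $R>C(T_u)$ and $K=\lceil2^{nR}\rceil$. Average
the contraction from Lemma~\ref{lem:rate}(a) over conjugation by
translations of the character basis. The result is $T_w$ for a function
$w$ on $\Gamma^n$ with $\abs w\le1$ and
$\max\abs{w-u^{\otimes n}}\to0$. With $s=\lone{\hat w}$, it also
satisfies $\zeta:=s^2/K\to0$.

Draw $\chi_1,\ldots,\chi_K$ independently with probabilities
$\abs{\hat w(\chi)}/s$, and let $\omega_j$ be the phase of
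$\hat w(\chi_j)$. Draw independent uniform $\xi_j\in\{\pm1,\pm i\}$. The
random operator
\[
  L=\frac s{\sqrt K}\Bigl(\sum_j\xi_j\omega_jZ_{\chi_j}\otimes\bra j\Bigr)
     \otimes\Bigl(\sum_k\bar\xi_kZ_{\chi_k}^\dagger\otimes\bra k\Bigr)
\]
is a product across the two parties, and
$\mathbb EL=W_w\otimes\bra{\Phi_K}$. In $\mathbb EL^\dagger L$, the
phases $\xi_j$ remove the block indexed by $(j,k),(j',k')$ unless the two
pairs coincide, or $j=k$ and $j'=k'$. With
$\Delta=K^{-1}\sum_j\dyad{jj}$ and $M=W_w^\dagger W_w$, this gives
$\mathbb EL^\dagger L=\zeta I+M\otimes(\Phi_K-\Delta)$. Hence
\[
  (1+\zeta)I-\mathbb EL^\dagger L
     =(I-M)\otimes I+M\otimes(I-\Phi_K+\Delta).
\]
The operators $M$, $I-M$, and $\Delta$ are positive and diagonal in a
product basis, and $I-\Phi_K$ is separable~\cite{HH}. The deficit is
thus a sum of terms $\dyad a\otimes\dyad b$. The product operators
$\dyad{0}{a}\otimes\dyad{0}{b}$ and the weighted values of $L$, all
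divided by $\sqrt{1+\zeta}$, form a separable channel. By
Eqs.~\eqref{eq:variance} and~\eqref{eq:error}, it simulates
$W_u^{\otimes n}$ from $\Phi_K$ with vanishing error.

\emph{Converse.} A separable operation supplied with $\Phi_K$ implements
a channel whose Kraus operators $L_a$ have operator Schmidt rank at most
$K$. If its error is at most $\varepsilon<1$, Lemma~\ref{lem:ksw} gives
a contraction $X=\sum_ac_aL_a$ with $\sum_a\abs{c_a}^2\le1$ and
$\on{X-W_u^{\otimes n}}\le b_\varepsilon$. Put $d=\abs\Gamma^n$ and
\[
  w(z)=\frac1d\sum_y\bra{y+z,y}X\ket{y+z,y},\qquad
  \hat w(\chi)=\frac1{d^2}\tr[(Z_\chi\otimes Z_\chi^\dagger)^\dagger X].
\]
Then $\abs w\le1$ and $\abs{w-u^{\otimes n}}\le b_\varepsilon$.

The operators $Z_\chi/\sqrt d$ are orthonormal. Thus
$d^{-1}\sum_\chi\abs{\tr[(Z_\chi\otimes Z_\chi^\dagger)^\dagger L_a]}$
is at most the sum of the operator Schmidt coefficients of $L_a$, which
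is at most $\sqrt K\norm{L_a}_2$. Since $\sum_a\norm{L_a}_2^2=d^2$,
Cauchy--Schwarz gives $\cn{T_w}=\lone{\hat w}\le\sqrt K$.
Lemma~\ref{lem:rate}(b), applied to $T_w$, bounds the rate below by
$C(T_u)$.
\end{proof}

If the target also returns $\Phi_{K'}$, replace $L_a$ by
$\bra{\Phi_{K'}}L_a$ in this converse. By Cauchy--Schwarz on each
Schmidt term, the bound on the sum of the Schmidt coefficients improves
by a factor $\sqrt{K'}$. The argument then bounds $\log(K/K')$.

\subsection{Examples}

\begin{proof}[Proof of Corollary~\ref{cor:ent}]
(a) Take $\Gamma=\mathbb Z_2$ and $u(x)=e^{i\alpha(-1)^x}$. Then
$W_u=W$, and $T_u=e^{i\alpha\sigma_x}$ equals $R_\alpha$ up to diagonal
phases. The Hamiltonian $\sigma_z\otimes\sigma_z$ increases entanglement
at a rate of at most $\kappa$, even with ancillas~\cite{CLVV}. Hence
$E_\gen(W)\le\kappa\alpha$, and Theorems~\ref{thm:qubit}
and~\ref{thm:sep} give the claim.

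(b) Let $S$ be the parabola, $S'=S+(0,1)$, and $g=(1_{S'}-1_S)/(2p)$.
The sets $S$ and $S'$ are disjoint, so $G=T_g^T$ satisfies
$\norm G_1=\langle G,T_u\rangle=1$. If $\chi$ is trivial on the second
coordinate, then $\hat g(\chi)=0$. Otherwise its sums over $S$ and $S'$
are quadratic Gauss sums, of modulus $\sqrt p$. Thus
$\cn G^*=p^2\max_\chi\abs{\hat g(\chi)}\le p^{-1/2}$.
Lemma~\ref{lem:dual} and Theorem~\ref{thm:sep} give
$E^{\mathrm{SEP}}(W_u)\ge\log p$.

For the capacity, we use the fourth-moment argument for noncommutative
$\Lambda(4)$ sets~\cite{Harcharras}. Write a pure input with ancillas as
a block matrix $\psi=(\psi_{xy})$, whose singular values are its Schmidt
coefficients. Let $\phi$ retain the blocks with $x-y\in S$. The gate
maps $\psi$ to $\psi-2\phi$. A nonzero element of $\Gamma$ has at most
one representation as a difference of two elements of $S$. In
\[
  \norm\phi_4^4=\sum_{x,x',y,y'}
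    \tr(\phi_{xy}\phi_{x'y}^\dagger\phi_{x'y'}\phi_{xy'}^\dagger),
\]
only terms with $x=x'$ or $y=y'$ therefore survive, and those satisfying
both are nonnegative. Since
$0\le(\phi\phi^\dagger)_{xx}\le(\psi\psi^\dagger)_{xx}$, and likewise
for columns,
\[
  \norm\phi_4^4\le\sum_x\norm*{(\psi\psi^\dagger)_{xx}}_2^2
     +\sum_y\norm*{(\psi^\dagger\psi)_{yy}}_2^2\le2\norm\psi_4^4.
\]
The map $\psi\mapsto W_u\psi$ thus has norm at most $1+2^{5/4}<4$ for
$\norm{\cdot}_4$, and it preserves $\norm{\cdot}_2$. Interpolation of
Schatten norms gives $\norm{W_u\psi}_q\le4^\theta\norm\psi_q$ for
$1/q=1/2-\theta/4$. For a normalized state,
$-(4/\theta)\log\norm\psi_q$ is the R\'enyi entanglement entropy of
order $q/2$. Letting $\theta\downarrow0$ shows that $W_u$ lowers the
entanglement entropy by at most $8$. Because $W_u^2=I$, it also raises
it by at most $8$.
\end{proof}

\end{document}
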